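# Dry friction of solitons in open-loop games with contact attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-dimensional mean field game with a strong contact attraction $g$, the agents are predicted to gather in a soliton which moves by Newton's law. We ask how many players this law requires. We study the open-loop Nash equilibria of the $N$-player game with a concave potential $U_0$ and a convex final cost, both with bounded first and second derivatives. The value of continuing the game is added to the final cost. Collisions turn out to sustain a bounded but undetermined force, as in static friction. If $g\to\infty$ and $g^3/12N\to F<\infty$, the deterministic paths that equilibria can follow are exactly those satisfying the usual boundary conditions and $|\ddot\gamma+U_0'(\gamma)|\le F$. All equilibria obey Newton's law in the limit when $N\gg g^3$, while every continuous path is a limit of exact equilibria when $N\ll g^3$.

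---

Mean field games [1,2] describe a large population of optimizing agents through their density. For quadratic control costs, Swiecicki, Gobron and Ullmo [3,4] identified the resulting equations with a non-linear Schrödinger equation in imaginary time. They argued that a strong contact attraction binds the agents into a soliton, whose center moves like a classical particle in the external potential $U_0$. The attraction, although it is the largest force present, drops out of this motion. Their argument takes the number of players $N$ to infinity first, and the coupling $g$ afterwards.

Finite populations have been approached in two ways. The first is through convergence theorems at fixed coupling. These cover open-loop equilibria with regular interactions [5–7], and local couplings obtained from a kernel whose range shrinks slowly with $N$ [8,9]. The second is through solvable models. The closest to ours is the Dyson game [10], where the algebra of the Calogero–Sutherland model yields explicit equilibria. Neither approach determines how large $N$ must be when the attraction is strong.

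We show here that, for open-loop equilibria in the convex setting defined below, the threshold is $N\sim g^3$. At this scale Newton's law is replaced by

$$|\ddot\gamma+U_0'(\gamma)|\le F,\qquad F=\lim\frac{g^3}{12N},\tag{1}$$

and every path allowed by this inequality and by the boundary conditions occurs. Departures from mean field behavior are known in infinite-horizon games, where they can be sustained by punishments [11]. Here the horizon is finite and nobody reacts to a deviation. The mechanism is a kink in the cost, a classical source of multiple equilibria in static coordination games [12]. In our case the equilibrium itself produces the kink, and its size can be computed exactly.

We use the model of Ref. [3] in units where $\mu=\sigma=1$. The $N\ge2$ players start from deterministic positions on the line and move according to

$$dX_i=a_i\,dt+dW_i,\qquad 0\le t\le T,\tag{2}$$

with independent Brownian motions $W_i$. A strategy $a_i$ is a bounded process, progressively measurable for the filtration of $(W_1,\dots,W_N)$. The bound may depend on the strategy. An *equilibrium* means an open-loop one: no player can lower her cost by changing her own process while those of the others are kept.

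By Girsanov's theorem, the law of $X$ is equivalent to Wiener measure, with a density having all moments. Each difference $X_j-X_i$ therefore has an occupation density

$$\ell^y_{ij}(t)=\int_0^t\delta(X_j-X_i-y)\,ds,$$

which is jointly continuous, and $\ell^*=\max_{i\ne j}\sup_y\ell_{ij}^y(T)$ has all moments [13]. We write $\ell_{ij}=\ell^0_{ij}$ and $\ell_i=\sum_{j\neq i}\ell_{ij}$. We also set $\kappa=g/2N>0$, $s_{ij}=\operatorname{sgn}(x_i-x_j)$ with $\operatorname{sgn}0=0$, and

$$u_i(x)=\kappa\sum_j|x_i-x_j|,\qquad b_i(x)=\kappa\sum_js_{ij}.\tag{3}$$

The reward $\int g\,m_t(X_i)\,dt$ of Ref. [3], with $m_t$ the empirical density and self-interaction removed, equals $2\kappa\ell_i(T)$. The cost is

$$J_i=\mathbb E\Big[\int_0^T\big(\tfrac12a_i^2-U_0(X_i)\big)dt-2\kappa\ell_i(T)+c_T(X_i(T))+u_i(X(T))\Big].\tag{4}$$

Throughout, $U_0$ and $c_T$ are smooth with bounded first and second derivatives. The last term of Eq. (4) is an addition to the model. We shall see that it is the exact value of continuing the game after $T$ without a potential. It is translation invariant, and it removes the short final period in which the soliton of Ref. [3] relaxes.

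To proceed, we eliminate the delta function. The positions are distinct at almost every time, and the player of rank $k$ then has $b_i=\kappa(2k-N-1)$. Summing arithmetic progressions gives $|b_i|\le g/2$, $\sum_ib_i=0$, and

$$\kappa\sum_js_{ij}b_j=\tfrac12b_i^2-\lambda,\qquad \frac1N\sum_ib_i^2=h,\tag{5}$$

where $\lambda=\frac{g^2}{8}(1-N^{-2})$ and $h=\frac{g^2}{12}(1-N^{-2})$. Tanaka's formula reads

$$du_i=D_i\,dt+2\kappa\,d\ell_i+dM,\qquad D_i=\kappa\sum_js_{ij}(a_i-a_j).\tag{6}$$

Here and below $M$ is a martingale which may change from line to line. Hence

$$J_i=u_i(X(0))+\mathbb E\Big[\int_0^T\big(\tfrac12a_i^2+D_i-U_0(X_i)\big)dt+c_T(X_i(T))\Big].\tag{7}$$

We describe the strategies through $e_i=a_i+b_i(X)$. A bar denotes the average over players, so that $d\bar X=\bar e\,dt+d\bar W$.

A deviation of player $i$ replaces $X_i$ by $X_i+z$, where the *displacement* $z$ is adapted, $z(0)=0$, and $\dot z$ is bounded. For $j\ne i$ let $Y_j=X_j-X_i$ and

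$$\chi_j=\chi_j[z]=\tfrac12\big(\operatorname{sgn}Y_j-\operatorname{sgn}(Y_j-z)\big),\qquad B=2\kappa\sum_{j\ne i}\chi_j,\qquad\zeta=\dot z+B.\tag{8}$$

Thus $\chi_j=\operatorname{sgn}z$ if player $j$ lies between the old and new positions of player $i$, and $\chi_j=0$ otherwise. The cost $J_i$ changes by exactly

$$\Delta_i=\mathbb E\int_0^T\Big[\tfrac12\zeta^2+2\kappa^2\sum_j|\chi_j|+2\kappa\sum_j\chi_j(e_i-e_j)\Big]dt+A_i(z)+Q_i(z),\tag{9}$$

where

$$A_i(z)=\mathbb E\Big[\int_0^T\big(e_i\dot z-U_0'(X_i)z\big)dt+c_T'(X_i(T))z(T)\Big].\tag{10}$$

The term $Q_i$ is the second-order Taylor remainder of $-U_0$ and $c_T$. It is $O(\mathbb E\sup z^2)$, and it is non-negative when $U_0$ is concave and $c_T$ convex.

To check Eq. (9), note that $s_{ij}$ becomes $s_{ij}+2\chi_j$. So $\frac12a_i^2+D_i$ changes by

$$e_i\dot z+\tfrac12\dot z^2+B\dot z+2\kappa\sum_j\chi_j(e_i-e_j+b_j-b_i).$$

If $n=\sum_j|\chi_j|$ players are overtaken, the $k$-th one has $\chi_j(b_j-b_i)=2\kappa k$. The terms in $b$ then add up to $2\kappa^2n(n+1)=\frac12B^2+2\kappa^2n$, as required.

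As a first consequence, the soliton has an exact counterpart for every $N$.

> **(A)** *Let $U_0$ and $c_T$ be affine, and let $v(t)=-c_T'+(T-t)U_0'$. The rule $a_i=v(t)-b_i(X)$ defines an equilibrium. It is also a closed-loop equilibrium, that is, it remains optimal for each player when the others apply it to the actual positions. If $U_0=c_T=0$, its cost is $u_i(X(0))-\lambda T$.*

An equation $dX=\alpha(t,X)\,dt+dW$ with $\alpha$ bounded and Borel has a pathwise unique strong solution, which is strong Markov [14]. The rule therefore defines admissible strategies. With $e_i=v$ we have $A_i=Q_i=0$, so Eq. (9) gives $\Delta_i\ge0$. If instead the others use the rule as a feedback, Eqs. (5) and (7) give

$$J_i=\text{const}+\tfrac12\,\mathbb E\int_0^T(a_i+b_i-v)^2dt,$$

and the constant is $u_i(X(0))-\lambda T$ when $U_0=c_T=0$. This proves (A), and identifies $u_i$ as the value of continuing the game.

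The dynamics obtained here is well known. With $\Theta=\frac12\sum_iu_i$ one has $b=\nabla\Theta$, and $e^{-\Theta}$ is McGuire's bound state of $N$ attractive bosons [15]. The diffusion with drift $-b$ is a ranked diffusion, whose relation to these bosons and whose large-$N$ profile are discussed in Refs. [16,17]. That profile is $(g/4)\cosh^{-2}(gx/2)$, the soliton of Ref. [3]. What (A) adds is the Nash property, in the spirit of Ref. [10].

The term $2\kappa^2|\chi_j|$ in Eq. (9) is, after integration in time, of order $|z|$ rather than $z^2$. The others are drawn towards the place where player $i$ is expected, so leaving it costs her something at first order. She may therefore stay there even when a force acts on her. The next statement bounds this force, and needs no convexity.

> **(B)** *In every equilibrium the $e_i$ have continuous versions, with $e_i(T)=-c_T'(X_i(T))$ and*
> $$de_i=-U_0'(X_i)\,dt+2\kappa\sum_{j\ne i}(e_i-e_j)\,d\ell_{ij}+\theta_i\,d\ell_i+dM,\tag{11}$$
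> *where the $\theta_i$ are predictable and $|\theta_i|\le2\kappa^2$.*

Let $H=\frac\kappa N\sum_i\ell_i$. Then $\langle H_{\rm int}\rangle=\frac d{dt}\mathbb EH$ is the finite-$N$ version of the interaction energy $\frac g2\int m^2$ of Ref. [3]. Write $\langle\cdot\rangle$ for the average over players and noise. The antisymmetric term of Eq. (11) cancels in this average, and the Ehrenfest relation of Ref. [3] becomes an inequality between measures on $(0,T)$:

$$\Big|\frac{d^2}{dt^2}\langle X\rangle+\langle U_0'\rangle\Big|\le\frac gN\langle H_{\rm int}\rangle.\tag{12}$$

This has the form of Coulomb's law of static friction, with the interaction energy as the load.

To prove (B) we use the following pathwise fact. If $G,p,q$ are continuous and $p^\varepsilon\to p$, $q^\varepsilon\to q$ uniformly, then, uniformly in $t$,

$$\frac1\varepsilon\int_0^tG\,\mathbf 1\{\varepsilon p^\varepsilon<Y_j<\varepsilon q^\varepsilon\}\,ds\;\longrightarrow\;\int_0^tG\,(q-p)_+\,d\ell_{ij}.\tag{13}$$

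For constant functions this follows from the joint continuity of $\ell_{ij}^y(t)$. The general case follows by bracketing with step functions. The left side is bounded by $\sup|G|\,(\sup|p^\varepsilon|+\sup|q^\varepsilon|)\,\ell^*$, which justifies taking expectations below.

Fix a displacement $\xi$ and take $z=\pm\varepsilon\xi$ in Eq. (9). The $e_j$ are bounded, and $\frac12\zeta^2\le\dot z^2+4\kappa^2N\sum_j|\chi_j|$. Dividing $\Delta_i\ge0$ by $\varepsilon$ and using Eq. (13), we find

$$|A_i(\xi)|\le C\,\mathbb E\int|\xi|\,d\ell_i,$$

with $C$ independent of $\xi$. By the Hahn–Banach theorem, there is a bounded predictable $\rho_i$ such that, for every displacement,

$$A_i(\xi)=-\mathbb E\int_0^T\rho_i\,\xi\,d\ell_i.\tag{14}$$

Since $\dot\xi$ is arbitrary, Fubini's theorem shows that Eq. (14) is equivalent to

$$e_i(t)=\mathbb E\Big[-c_T'(X_i(T))+\int_t^TU_0'(X_i)\,ds-\int_t^T\rho_i\,d\ell_i\;\Big|\;\mathcal F_t\Big]\tag{15}$$

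for almost every $t$. The filtration is Brownian, so the right side has a continuous version.

For the sharp constant we need a better displacement, in which the player also cancels the term $B$ in $\zeta$. For $k>0$ take

$$z=\varepsilon(\xi-\omega^\varepsilon),\qquad\omega^\varepsilon(t)=\frac{2\kappa}\varepsilon\int_0^te^{-k(t-s)}\sum_j\chi_j[\varepsilon\xi]\,ds.$$

We have $|\omega^\varepsilon|\le g\,\ell^*\sup|\xi|$. By Eq. (13), $\omega^\varepsilon$ converges uniformly to $\omega(t)=2\kappa\int_0^te^{-k(t-s)}\xi\,d\ell_i$. Moreover

$$\zeta=\varepsilon(\dot\xi+k\omega^\varepsilon)+2\kappa\sum_j\big(\chi_j[z]-\chi_j[\varepsilon\xi]\big),$$

and $|\chi_j[z]-\chi_j[\varepsilon\xi]|$ is the indicator that $Y_j$ lies between $z$ and $\varepsilon\xi$. Hence

$$\limsup_{\varepsilon\to0}\frac1\varepsilon\,\mathbb E\int\tfrac12\zeta^2\,dt\le4\kappa^2N\,\mathbb E\int|\omega|\,d\ell_i.$$

As $k\to\infty$, $\omega(t)\to0$ for each $t$ because $\ell_i$ is continuous, and $|\omega|\le2\kappa\ell_i(T)\sup|\xi|$. Letting $\varepsilon\to0$ and then $k\to\infty$ in $\Delta_i/\varepsilon\ge0$ therefore gives

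$$\mathbb E\int\xi\,\theta_i\,d\ell_i\le2\kappa^2\,\mathbb E\int|\xi|\,d\ell_i,\qquad\text{where}\quad\theta_i\,d\ell_i=\rho_i\,d\ell_i-2\kappa\sum_j(e_i-e_j)\,d\ell_{ij}.$$

Displacements approximate the indicator of any predictable rectangle in $\Omega\times(0,T]$ boundedly and pointwise. They are thus dense among predictable processes in $L^1(d\mathbb P\,d\ell_i)$. It follows that $|\theta_i|\le2\kappa^2$, which proves (B).

We next show that friction forces can be prescribed. Write $\|\cdot\|$ for the supremum norm, $K_1=\|c_T'\|+T\|U_0'\|$ and $K_2=\|c_T''\|+T\|U_0''\|$. For a function $\theta(t,x)$ of class $C^{1,2}$, set

$$\begin{aligned}R&=2K_1+2N\|\theta\|(\sqrt T+gT),\\ \beta&=N\big(\|\theta\|+T\|\partial_t\theta\|+TR\|\partial_x\theta\|+T\|\partial^2_{xx}\theta\|\big).\end{aligned}\tag{16}$$

> **(C)** *Let $U_0$ be concave and $c_T$ convex, and suppose that*
> $$\|\theta\|\le2\kappa^2,\qquad\beta T\le\frac1{7+8K_2T}.\tag{17}$$
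> *Then there is an equilibrium with $|e_i|\le R$, and with $e_i=e_j$ whenever $X_i=X_j$, for which Eq. (11) holds with $\theta_i=\theta(t,\bar X)$.*

Distinct constants $\theta$ give distinct equilibria, since Eq. (11) determines $\theta\,d\ell_i$. There is thus a continuum of equilibria for every $N\ge2$ and $g>0$. When $g^2/N$ is small enough, the values $\theta=\pm2\kappa^2$ are allowed and give equality in Eq. (12).

For the proof, put $\Lambda=1/(4T)$ and $L=2K_2+\Lambda$. The second condition in Eq. (17) then reads $\beta(\frac32+LT)\le\Lambda$. Whenever all $|e_i|\le R$, the process $\theta(t,\bar X)$ has a drift $\theta^\circ$ with $N(\|\theta\|+T\|\theta^\circ\|)\le\beta$. Its martingale part is driven by $\bar W$, which is orthogonal to every $W_j-W_i$. No bracket term will therefore appear when we integrate it by parts against a function of relative positions.

Let $\mathcal C$ be the set of Borel maps $e:[0,T]\times\mathbb R^N\to\mathbb R^N$ which commute with permutations of the players and satisfy

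$$|e_i|\le R,\qquad-L(x_j-x_i)\le e_j-e_i\le\Lambda(x_j-x_i)\quad\text{if }x_i\le x_j.\tag{18}$$

This set contains $0$ and is complete in the supremum norm. For $e\in\mathcal C$, let $X$ be the diffusion with drift $e-b$, and define

$$(\mathcal Te)_i(t,x)=\mathbb E_{t,x}\Big[-c_T'(X_i(T))+\int_t^TU_0'(X_i)\,ds-\int_t^T\theta(s,\bar X)\,d\ell_i\Big].$$

We claim that $\mathcal T$ maps $\mathcal C$ into itself. The symmetry follows from uniqueness in law. Since $|a_i-a_j|\le g+2R$, Tanaka's formula bounds the mean increase of $\ell_{ij}$ by $\sqrt T+T(g+2R)$. Hence $|(\mathcal Te)_i|\le R/2+2\beta TR\le R$.

For the remaining bounds, let $Y=X_j-X_i$ start from $y\ge0$ at time $t$. Let $\tau$ be its first zero, or $T$ if there is none. Before $\tau$ we have $b_j\ge b_i$, and the drift of $Y$ is at most $\Lambda Y-(b_j-b_i)$. Gronwall's lemma gives

$$\mathbb E\,Y(s\wedge\tau)+\mathbb E\int_t^{s\wedge\tau}(b_j-b_i)\,dr\le e^{\Lambda T}y\le2y.\tag{19}$$

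By symmetry and the strong Markov property, the contributions to $(\mathcal Te)_j-(\mathcal Te)_i$ cancel after the two players meet. The terms in $c_T'$ and $U_0'$ therefore contribute an amount in $[-2K_2y,0]$, by convexity and Eq. (19).

For the local times we use Eq. (6), in which

$$D_i=-\tfrac12b_i^2-\lambda+\kappa\sum_ks_{ik}(e_i-e_k)$$

by Eq. (5). Whether or not $X_k$ lies between $X_i$ and $X_j$, Eq. (18) gives $|s_{jk}(e_j-e_k)-s_{ik}(e_i-e_k)|\le LY$. Before $\tau$ we thus have

$$|u_j-u_i|\le\kappa NY,\qquad|D_j-D_i|\le\kappa N(b_j-b_i+LY).$$

Integrating $\theta\,d(u_j-u_i)$ by parts and using Eq. (19), we obtain

$$\Big|\mathbb E\int_t^\tau\theta\,d(\ell_j-\ell_i)\Big|\le\frac N2\big[\|\theta\|(3+2LT)+2T\|\theta^\circ\|\big]y\le\beta\big(\tfrac32+LT\big)y\le\Lambda y.$$

So $\mathcal Te$ satisfies Eq. (18), and the claim is proved.

Now write $\mathcal Te$ as an expectation under Wiener measure, with Girsanov density $Z^e$. The functional being averaged does not depend on $e$ and is bounded in $L^2$, uniformly in $(t,x)$. We have $|Z^e-Z^{e'}|\le(Z^e+Z^{e'})\,|\log Z^e-\log Z^{e'}|$. The Hölder and Burkholder inequalities then give

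$$\|\mathcal Te-\mathcal Te'\|_t^2\le C\int_t^T\|e-e'\|_s^2\,ds,$$

where $\|\cdot\|_t$ is the supremum over $[t,T]\times\mathbb R^N$. A power of $\mathcal T$ is therefore a contraction, and $\mathcal T$ has a fixed point $e$. By Ref. [14] it defines admissible strategies. By the Markov property they satisfy Eq. (15), and so Eq. (14), with $\rho_i=\theta(t,\bar X)$.

It remains to show that no displacement $z$, small or large, is profitable. Put $I=\int_0^T|\zeta|\,dt$. Since $\dot z=\zeta-B$ and $zB\ge0$, we have $|z(t)|\le\int_0^t|\zeta|$, and hence $\int zB\le\int|z\zeta|\le I^2/2$. In particular,

$$\sup z^2\le I^2,\qquad\int_0^TzB\,dt\le\tfrac12I^2,\qquad\int_0^T|z\dot z|\,dt\le I^2.\tag{20}$$

By Eq. (18), $2\kappa\sum_j\chi_j(e_i-e_j)\ge-\Lambda zB$. This term of Eq. (9) thus contributes at least $-\frac12\Lambda\,\mathbb EI^2$.

To compare $z\,d\ell_{ij}$ with $\chi_j\,dt$, let $\phi(y)=y|y|/4$ and

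$$\psi(y,z)=\phi(y-z)-\phi(y)+z\phi'(y).$$

At $y=Y_j$ one has $|\psi|\le z^2/4$, $|\partial_z\psi|\le|z|/2$ and, at almost every time, $|\partial_y\psi|\le|z\chi_j|$. The Itô–Tanaka formula, applied to each of the three terms, gives

$$d\psi(Y_j,z)=z\,d\ell_{ij}-\chi_j\,dt+\big[\partial_y\psi\,(a_j-a_i)+\partial_z\psi\,\dot z\big]dt+dM.$$

We multiply by $\theta$, integrate by parts, and sum over $j$. By Eq. (20), the boundary term and the term in $\theta^\circ$ are together at most $\frac14\beta I^2$. The term in $\partial_z\psi$ is at most $\frac12\beta I^2$. Where $\chi_j\ne0$ we have $|a_j-a_i|\le2\kappa N+L|z|$, so the term in $\partial_y\psi$ is at most $\beta\int(zB+Lz^2)\,dt$. Altogether,

$$\Big|\mathbb E\int\theta z\,d\ell_i-\mathbb E\int\theta\sum_j\chi_j\,dt\Big|\le\beta\big(\tfrac54+LT\big)\mathbb EI^2\le\Lambda\,\mathbb EI^2.$$

Inserting these bounds in Eq. (9), with $Q_i\ge0$ and $I^2\le T\int\zeta^2$, we find

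$$\Delta_i\ge\tfrac18\,\mathbb E\int_0^T\zeta^2\,dt+\mathbb E\int_0^T(2\kappa^2-|\theta|)\sum_j|\chi_j|\,dt\;\ge0.\tag{21}$$

This proves (C).

We now come to the regime of strong attraction. Fix $T$, a concave $U_0$ and a convex $c_T$. Consider a sequence of games with

$$g\to\infty,\qquad g^3/12N\to F\in[0,\infty],$$

whose initial positions have mean $x_0$ and bounded empirical variance. We say that a sequence of equilibria *follows* a continuous deterministic path $\gamma$ if

$$\mathbb E\int_0^T\frac1N\sum_i|X_i(t)-\gamma(t)|\,dt\longrightarrow0.\tag{22}$$

> **(D)** *Under these assumptions:*
>
> *(i) If $F<\infty$, a path $\gamma$ is followed by some sequence of equilibria if and only if $\dot\gamma$ is Lipschitz, $\gamma(0)=x_0$, $\dot\gamma(T)=-c_T'(\gamma(T))$, and $|\ddot\gamma+U_0'(\gamma)|\le F$ almost everywhere.*
>
> *(ii) If $F=0$, there is exactly one such path, and every sequence of equilibria follows it.*
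>
> *(iii) If $F=\infty$, which includes the case of fixed $N\ge2$, every continuous path is followed by some sequence of equilibria.*

We first show that if $F<\infty$, the $e_i$ are bounded uniformly over all equilibria once $g$ is large. Let $R_*=\max_i\|e_i\|$, which is finite, and let $v_i=\kappa\sum_j(1-e^{-|X_i-X_j|})$. Then $0\le v_i\le g/2$, $v_i=v_j$ when $X_i=X_j$, and

$$dv_i=2\kappa\,d\ell_i+r_i\,dt+dM,\qquad|r_i|\le\tfrac g2(g+2R_*+1).$$

For either choice of sign, Eq. (11) shows that $y_i=\pm e_i+\kappa v_i$ satisfies

$$dy_i=(\mp U_0'(X_i)+\kappa r_i)\,dt+2\kappa\sum_j(y_i-y_j)\,d\ell_{ij}+(2\kappa^2\pm\theta_i)\,d\ell_i+dM.$$

Apply Itô's formula to the convex function $G=p^{-1}\log\sum_ie^{py_i}$. Its gradient is a probability vector ordered like $y$. The second term therefore contributes $2\kappa\sum_{i<j}(\partial_iG-\partial_jG)(y_i-y_j)\,d\ell_{ij}\ge0$, and the third is non-negative by (B). So $G+t\,(\|U_0'\|+\kappa\max_i\|r_i\|)$ is a submartingale. Letting $p\to\infty$ gives

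$$R_*\le K_1+\frac{g^2}{4N}\big[1+T(g+2R_*+1)\big].$$

Since $g^3/N$ is bounded and $g^2/N\to0$, $R_*$ stays bounded.

Next take any $F$, and any sequence of equilibria with $R_*$ bounded. From here on, $C$ is independent of $g$ and $N$. Let $w=\frac1N\sum_i|X_i-\bar X|$ and $\Sigma^2=\frac1N\sum_i(X_i-\bar X)^2$. From $\Theta=\frac12\sum_iu_i=\sum_ib_i(X_i-\bar X)$ we get $gw/4\le\Theta/N\le gw/2$. Itô's formula then gives

$$\frac d{dt}\mathbb E\Sigma^2\le1-\big(\tfrac g2-2R_*\big)\mathbb Ew,\qquad\text{so that}\qquad\mathbb E\Sigma^2\le C,\quad\int_0^T\mathbb Ew\,dt\le\frac Cg.\tag{23}$$

On average over time, the width of the population is thus $O(1/g)$, as for the soliton.

The width also vanishes at time $T$. The drift of $\frac1N\sum_i\sqrt{\delta^2+(X_i-\bar X)^2}$ is at most $2R_*+1/(2\delta)$, because $b_i$ increases with rank and sums to zero. Comparing time $T$ with the average over $[T-\delta^2,T]$ gives $\mathbb Ew(T)\le C/(g\delta^2)+C\delta$. Hence $\mathbb Ew(T)\to0$.

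Finally, Tanaka's formula reads $d\Theta=\sum_ib_i\,dX_i+N\,dH$. With Eqs. (5) and (23) it gives

$$\sup_t\,\mathbb E\,\big(H(t)-ht\big)^2\le Cg^2.\tag{24}$$

Let $dP=\frac1N\sum_i\theta_i\,d\ell_i$ be the mean friction impulse. By (B), $|dP|\le2\kappa\,dH$. We have $2\kappa h\to F$, and if $F<\infty$ Eq. (24) gives $2\kappa\,\mathbb EH(t)\to Ft$.

We average Eq. (14) over the players and use the width estimates to replace $X_i$ by $\bar X$. For adapted $\xi$ with $\xi(0)=0$ and $\mathbb E\int\dot\xi^2\le C$, to which Eq. (14) extends by density, this gives

$$\mathbb E\Big[\int_0^T\big(\bar e\,\dot\xi-U_0'(\bar X)\xi\big)dt+c_T'(\bar X(T))\xi(T)\Big]=-\mathbb E\int_0^T\xi\,dP+o(1).\tag{25}$$

We can now prove necessity in (i). Here $N\to\infty$, so $\mathbb E\sup|\bar W|\to0$, while $\bar X-\bar W$ is uniformly Lipschitz. If the equilibria follow $\gamma$, it follows that $\mathbb E\sup|\bar X-\gamma|\to0$. Then $\gamma$ is Lipschitz, $\gamma(0)=x_0$, and $\mathbb E\bar e\to\dot\gamma$ weakly. For smooth deterministic $\xi$ with $\xi(0)=0$, Eq. (25) yields

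$$\Big|\int_0^T\big(\dot\gamma\dot\xi-U_0'(\gamma)\xi\big)dt+c_T'(\gamma(T))\xi(T)\Big|\le F\int_0^T|\xi|\,dt.$$

This is Eq. (1) together with the terminal condition.

For the remaining claims, take any $\gamma$ with $\dot\gamma$ Lipschitz which satisfies both boundary conditions. Put $f_0=\ddot\gamma+U_0'(\gamma)$ and $S=\bar X-\gamma$. The left side of Eq. (25), evaluated on $\gamma$, equals $-\mathbb E\int f_0\xi\,dt$. We subtract this identity from Eq. (25) and use that $-U_0'$ and $c_T'$ are non-decreasing. The result is

$$\mathbb E\int_0^T(\bar e-\dot\gamma)\dot\xi\,dt\le\mathbb E\int_0^T\xi\,(f_0\,dt-dP)+2K_1\,\mathbb E\sup|\xi-S|+o(1).\tag{26}$$

If $F=0$, the conditions of (i) characterize the unique minimizer of the strictly convex and coercive action $\int(\frac12\dot\gamma^2-U_0(\gamma))\,dt+c_T(\gamma(T))$. Take this path, for which $f_0=0$, and take $\xi=S-\bar W$. Then $\dot\xi=\bar e-\dot\gamma$ is bounded and $\mathbb E\int|dP|\to0$. Equation (26) gives $\mathbb E\int\dot\xi^2\to0$, which with Eq. (23) proves (ii). Equilibria exist by (C) with $\theta=0$, so (i) also holds for $F=0$.

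If $F>0$, let $f(t,x)$ be smooth with bounded derivatives and $\|f\|<F$, and set $\theta=\kappa f/h$. Since $2\kappa h\to F$, we eventually have $\|\theta\|\le2\kappa^2$. Since $N\kappa/h\le8/g$, the constant $R$ of Eq. (16) is bounded and $\beta=O(1/g)$. So (C) applies for large $g$, and provides equilibria with bounded $e_i$ and $dP=f(t,\bar X)\,dH/h$. By Eq. (24), $H/h-t$ is $O(1/g)$ in $L^2$. An integration by parts therefore allows us to replace $dP$ by $f(t,\bar X)\,dt$ in Eq. (26).

For sufficiency in (i), choose $f=f(t)$ with $\|f\|<F$ and $\int|f-f_0|\,dt\le\varepsilon$, and again take $\xi=S-\bar W$. Equation (26) gives

$$\mathbb E\sup\xi^2\le T\,\mathbb E\int\dot\xi^2\,dt\le T\varepsilon\,\mathbb E\sup|\xi|+o(1).$$

Thus $\limsup\mathbb E\sup|S|\le T\varepsilon$. Letting $\varepsilon\to0$ slowly along the sequence and using Eq. (23) proves (i).

For (iii) it suffices to treat smooth paths satisfying both boundary conditions, since these are dense in $L^1$. The noise $\bar W$ need no longer vanish, so we use friction to confine the group. Take

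$$f=f_0(t)+k\tanh(x-\gamma(t)),\qquad\xi=S-\bar W+W^\delta,$$

where $W^\delta(t)=\delta^{-1}\int_{t-\delta}^t\bar W\,ds$ and $\bar W=0$ at negative times. Then $\mathbb E(\dot W^\delta)^2\le1/\delta$ and $(\bar e-\dot\gamma)\dot\xi\ge-\frac14(\dot W^\delta)^2$. Equation (26) becomes

$$\mathbb E\int_0^TS\tanh S\,dt\le\frac T{4k\delta}+\Big(T+\frac{2K_1}k\Big)\mathbb E\sup|\bar W-W^\delta|+o(1).$$

The last expectation tends to zero with $\delta$, uniformly in $N$. Choosing first $\delta$ small and then $k$ large makes the upper limit of the left side arbitrarily small. Since $|S|\le\varepsilon+S\tanh S/\tanh\varepsilon$, a diagonal argument and Eq. (23) complete the proof of (D).

In the units of Ref. [3], the friction threshold is $g^3/(12N\mu^2\sigma^8)$. For the parameters of the figure in that paper this is about $400/N$, while the external force at the initial center is about $0.5$. Although (D) is asymptotic, this suggests an effect that matters for several hundred players. By (i), if $c_T'(x_0)=0$, the group can remain at rest on any slope with $|U_0'(x_0)|\le F$, instead of climbing towards the maximum of $U_0$.

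These results have limits which should be kept in mind. First, we have not classified random limiting paths. Second, (C) and (D) use convexity and the term $u_i$ in the final cost. Statement (B) needs neither: without $u_i$, the same proof applies with $c_T'$ replaced by $c_T'-b_i$. Third, apart from (A), nothing is claimed about closed-loop equilibria. Fourth, exact multiplicity requires a singular interaction, since for smooth costs with bounded derivatives the maximum principle and Ref. [18] give at most one equilibrium. However, Tanaka's formula gives $\mathbb E\ell^y_{ij}(T)-\mathbb E\ell_{ij}(T)=O(|y|)$, uniformly over drifts with a given bound. For a kernel of small range $r$, at fixed $N$ and $g$, the strategies of (C) thus remain optimal up to $O(r)$ among such drifts.

In this letter we have followed the soliton of Ref. [3] back to the game with finitely many players. It survives there as an exact equilibrium, given by the bound state of attractive bosons. Its equation of motion, however, becomes an inequality. In the convex open-loop game, a strong attraction leaves the Newtonian path as the only limit when $N\gg g^3$, and can hold the population on any continuous path when $N\ll g^3$.

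---

[1] J.-M. Lasry and P.-L. Lions, Jpn. J. Math. **2**, 229 (2007).

[2] M. Huang, R. P. Malhamé and P. E. Caines, Commun. Inf. Syst. **6**, 221 (2006).

[3] I. Swiecicki, T. Gobron and D. Ullmo, Phys. Rev. Lett. **116**, 128701 (2016); arXiv:1511.00602.

[4] D. Ullmo, I. Swiecicki and T. Gobron, Phys. Rep. **799**, 1 (2019); arXiv:1708.07730.

[5] D. Lacker, Probab. Theory Relat. Fields **165**, 581 (2016).

[6] M. Fischer, Ann. Appl. Probab. **27**, 757 (2017).

[7] L. Tangpi and K. Zhang, *The convergence problem for ergodic mean field games*, arXiv:2612.23040.

[8] P. Cardaliaguet, Appl. Math. Optim. **76**, 177 (2017).

[9] M. F. Djete, *Non-exchangeable mean field games with moderate interactions and common noise*, arXiv:2605.14901.

[10] R. Carmona, M. Cerenzia and A. Z. Palmer, *The Dyson and Coulomb games*, arXiv:1808.02464.

[11] P. Cardaliaguet and C. Rainer, Nonlinear Differ. Equ. Appl. **27**, 25 (2020).

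[12] J. Bryant, Q. J. Econ. **98**, 525 (1983).

[13] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. (Springer, 1999), Chaps. VI, VIII and XI.

[14] A. Yu. Veretennikov, Math. USSR Sb. **39**, 387 (1981).

[15] J. B. McGuire, J. Math. Phys. **5**, 622 (1964).

[16] B. Jourdain and F. Malrieu, Ann. Appl. Probab. **18**, 1706 (2008).

[17] P. Le Doussal, *Ranked diffusion, delta Bose gas and Burgers equation*, arXiv:2108.09515.

[18] F. Delarue, Stoch. Process. Appl. **99**, 209 (2002).
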